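# The Price of Aggressive Moving Averages in Adaptive and Accelerated Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A2Grad method of Deng, Cheng and Lan couples Nesterov's acceleration with a diagonal scaling built from a moving average of the squared gradient noise. Its analysis requires a monotonicity condition, which limits polynomial weights to degree two and forces a running maximum into the exponential average. In this paper we determine what happens when the average forgets faster. For smooth convex problems on a cube with bounded noise, we find the worst-case rate, up to logarithmic factors, for every memory length $k^a$ and base stepsize $k^{-b}$. At the standard choice $b=1/2$, the rate after $K$ iterations is $K^{-a}$ for $a\le 1/4$, stays at $K^{-1/4}$ for $1/4\le a\le 3/4$, and is $K^{1/2-a}$ for $a\ge 3/4$. Momentum explains both bounds on the plateau. It turns the method into an inexact Frank–Wolfe scheme that needs no monotonicity, and it lets a fluctuating stepsize sustain a resonance. No tuning of $b$ recovers the optimal rate when $a<1$, and the best tuned rate is not monotone in the memory.

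## 1 Introduction

We study the problem
$$\min_x\ f(x):=\mathbb E[F(x,\xi)]\qquad\text{s.t.}\quad x\in\mathcal X=[0,1]^d. \tag{1}$$
Here $F(\cdot,\xi)$ is continuously differentiable, and $f$ is convex with $L$-Lipschitz gradient. The noise $\nabla F(x,\xi)-\nabla f(x)$ has mean zero, and its coordinates lie in $[-1,1]$. Other cubes and noise bounds reduce to this case by rescaling. We call the noise *symmetric* if each coordinate has a symmetric law at every $x$.

Lan [11] showed that a stochastic version of Nesterov's method attains the optimal rate $O(L/K^2+1/\sqrt K)$. Deng, Cheng and Lan [5] combined this method with the diagonal scaling of AdaGrad [6]. They observed that the weights introduced by momentum leave room for averages that favor recent samples. Their guarantees, like the later accelerated ones in [7, 10], rest on a weighted scaling that never decreases.

Averages that forget have mostly been studied without Nesterov's acceleration. Reddi, Kale and Kumar [12] showed that Adam can fail to converge, and repaired it by enforcing monotonicity. AdaShift [16] and ADOPT [15] instead remove the correlation between the stepsize and the current sample. Adafactor [13] uses a memory of length $k^{0.8}$. Zou et al. [17] bound the gradient norm of unconstrained Adam for memory $k^a$ and for polynomial weights. Kim [9] shows that long memory can slow Adam under finite-variance noise. To our knowledge, the rate of an accelerated method with sublinear memory has not been determined.

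Our contributions are the following.

1. We prove that A2Grad converges for every memory $k^a$ with $a>0$, with no running maximum. This includes the range $a\le b$, where the usual regret argument gives nothing.
2. We prove matching lower bounds for all $(a,b)$, both for general and for symmetric noise. The main one comes from a resonance between momentum and the moving average. It occurs even when the stepsizes are deterministic.
3. We locate the limit of aggressive averaging. Polynomial weights of every degree are optimal, while every memory $k^a$ with $a<1$ loses a power of $K$.

Section 2 describes the algorithm and our question. Section 3 states the theorems, and Section 4 applies them to specific averages. Section 5 presents the worst-case examples, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** Squares, roots and quotients of vectors act coordinatewise, and $x^{(i)}$ is the $i$-th coordinate of $x$. We write $x^*$ for a minimizer of (1), $\Pi$ for Euclidean projection, and $t_+=\max\{t,0\}$. Positive constants $c,C$ may change from line to line and depend only on $d$, $L$ and the parameter schedule. The symbol $\asymp$ denotes equality up to such constants, and $\tilde\Theta$ also hides powers of $\log K$.

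## 2 Accelerated SGD and moving averages

Algorithm 1 is A2Grad with a general moving average. As in the theory of [5], the average is formed from the exact noise.

> **Algorithm 1: A2Grad with weights $\theta_k$ and scale $\beta_k$**
>
> **Input:** $x_0=\bar x_0\in\mathcal X$, $v_{-1}=0$, $\alpha_k=\frac2{k+2}$, $\gamma_k=\frac{2L}{k+1}$.
>
> For $k=0,\dots,K$, draw an independent sample $\xi_k$ and set
> $$\begin{aligned}
> y_k&=(1-\alpha_k)\bar x_k+\alpha_kx_k,\\
> G_k&=\nabla F(y_k,\xi_k),\qquad \delta_k=G_k-\nabla f(y_k),\\
> v_k&=(1-\theta_k)v_{k-1}+\theta_k\delta_k^2,\qquad H_k=\gamma_k+\beta_k\sqrt{v_k},\\
> x_{k+1}&=\Pi_{\mathcal X}(x_k-G_k/H_k),\\
> \bar x_{k+1}&=(1-\alpha_k)\bar x_k+\alpha_kx_{k+1}.
> \end{aligned}$$
> **Output:** $\bar x_{K+1}$.

For $a\in[0,1]$ and $b\in(0,1)$, a deterministic schedule has *type $(a,b)$* if $0<\theta_k\le1$, $\limsup\theta_k<1$, and
$$\theta_k\asymp(k+1)^{-a},\qquad\beta_k\asymp(k+1)^b,\qquad1\le\frac{\beta_{k+1}}{\beta_k}\le1+\frac C{k+1}.$$
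The average then remembers about $k^a$ samples.

The schemes of [5] lie at the two ends of this range. Polynomial weights of degree $q$ correspond to
$$\theta_k=\frac{(k+1)^q}{\sum_{j=0}^k(j+1)^q},\qquad\beta_k=\beta\,\theta_k^{-1/2}, \tag{2}$$
which has type $(1,\frac12)$. The cases $q=0$ and $q=2$ are A2Grad-uni and A2Grad-inc. A2Grad-exp uses a constant weight and $\beta_k=\beta\sqrt{k+1}$, which has type $(0,\frac12)$, but it puts $\max_{j\le k}v_j$ in place of $v_k$ in $H_k$.

The restriction $q\le2$ in [5] and the running maximum both serve to make $(k+1)H_k$ nondecreasing. Neither lets the stepsize recover quickly after a noisy period. This leads to our question: *how aggressive a moving average does Nesterov's momentum really allow, and what does each further degree of forgetting cost?*

## 3 Adaptive ASGD without monotone scaling

We begin with the upper bounds.

**Theorem 1.** *Run Algorithm 1 with a schedule of type $(a,b)$, and let $K\ge2$. Then*
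$$\mathbb E[f(\bar x_{K+1})-f(x^*)]\le\frac{2L\|x_0-x^*\|^2}{(K+1)(K+2)}+Cd\left(K^{b-a}+K^{-b}\right), \tag{3}$$
*where $C$ depends only on the schedule. Moreover,*
$$\mathbb E[f(\bar x_{K+1})-f(x^*)]\le C\left(K^{(b-1)/2}+K^{-a}+K^{a/3-b}\log^2K\right). \tag{4}$$
*For symmetric noise, the right side of (4) can be replaced by*
$$C\left(K^{(b-1)/2}+K^{-b}\log^2K\right). \tag{5}$$

Bound (3) follows the argument of [5], with the familiar device of paying for the variation of the scaling (compare [2]). It does not tend to zero when $a\le b$.

Bounds (4) and (5) use momentum differently. The query point moves by $O(1/k)$ per step, so $\nabla f(y_k)$ changes slowly. A coordinate with a sizable partial derivative therefore has time to reach the correct face of the cube, however its stepsize fluctuates. Thus $x_{k+1}$ approximately minimizes $\langle\nabla f(y_k),\cdot\rangle$, and the averaging step is an inexact Frank–Wolfe step in the sense of [8]. The stability of averaged query points is also exploited in [3].

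The next theorem shows that the better of the two arguments is always sharp. Let $\mathcal E_K$ be the supremum of the expected error over all problems (1) and all starting points. Define $\mathcal E_K^{\rm sym}$ in the same way for symmetric noise.

**Theorem 2.** *Fix $d\ge4$, $L>0$ and a schedule of type $(a,b)$. Set*
$$r(a,b)=\max\Big\{\min\{a-b,\ b\},\ \min\big\{a,\ \tfrac{1-b}2,\ b-\tfrac a3\big\}\Big\},$$
$$r^{\rm sym}(a,b)=\min\Big\{b,\ \max\big\{a-b,\ \tfrac{1-b}2\big\}\Big\}.$$
*For all large $K$,*
$$\frac{cK^{-r(a,b)}}{\log^2K}\le\mathcal E_K\le CK^{-r(a,b)}\log^2K.$$
*The same holds for $\mathcal E_K^{\rm sym}$ with exponent $r^{\rm sym}(a,b)$.*

Note that $r(a,b)>0$ whenever $a>0$. As usual for worst-case bounds, the hard instances depend on $K$. Their expected objectives are linear or convex quadratic, and their noise law varies with the query point. Their sample functions are not required to be convex, in keeping with [5].

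## 4 Moving average schemes

### Polynomial vs faster growing weights

We first keep the scaling $b=\frac12$ of [5].

**Corollary 1.** *For every fixed $q\ge0$, the weights (2) give expected error at most*
$$\frac{2L\|x_0-x^*\|^2}{(K+1)(K+2)}+\frac{Cd}{\sqrt K}.$$
*For $d\ge4$ and any schedule of type $(a,\frac12)$,*
$$\mathcal E_K=\begin{cases}\tilde\Theta(K^{-a}),&0\le a\le\frac14,\\ \tilde\Theta(K^{-1/4}),&\frac14\le a\le\frac34,\\ \tilde\Theta(K^{1/2-a}),&\frac34\le a\le1.\end{cases}$$

So degree two is not a barrier on a cube. What matters is that the memory is proportional to the elapsed time. For example, the Adafactor weights $\theta_k\asymp k^{-0.8}$ give the rate $K^{-0.3}$ in Algorithm 1.

One may try to offset a short memory by retuning the stepsize. This helps only in part.

**Corollary 2.** *The best exponent available with memory $k^a$ is*
$$\max_br(a,b)=\begin{cases}a,&0\le a\le\frac3{10},\\ \frac13-\frac a9,&\frac3{10}\le a\le\frac6{11},\\ \frac a2,&\frac6{11}\le a\le1.\end{cases}$$
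*For symmetric noise it is $\max\{\frac13,\frac a2\}$. Both equal $\frac12$ only when $a=1$.*

The middle branch decreases. After tuning, memory $k^{3/10}$ gives $K^{-3/10}$, while the longer memory $k^{6/11}$ gives only $K^{-3/11}$.

### Exponential moving average

The failure of exponential averaging is commonly traced to the bias of the normalized noise [15, 16]. Symmetric noise has no such bias, so one might expect the running maximum to be unnecessary there.

**Corollary 3.** *Let $d\ge4$. If the running maximum is removed from A2Grad-exp, then $\mathcal E_K^{\rm sym}=\tilde\Theta(K^{-1/4})$.*

**Remark.** With the maximum, the rate is $O(K^{-1/2})$ by [5]. Under symmetric noise the maximum is therefore unnecessary for convergence, but removing it squares the sample complexity. In the example behind Corollary 3, $v_k$ is deterministic. Shifting its noise schedule by one step gives the same lower bound when $H_k$ uses $v_{k-1}$, so delaying the average does not help.

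## 5 Worst-case examples

It is convenient to let the noise law depend on the iteration number. Lemma 2 in the Appendix turns each such example into an instance of (1).

Fix a large $K$, and put $m=K^a$, $B=K^b$ and $\ell=\log K$. *Sign noise* is uniform on $\{-1,1\}$. For a slope $g\in(0,\frac12]$, *spike noise* equals $1$ with probability $2g/(1+2g)$ and $-2g$ otherwise. Examples 1–4 minimize $f(z)=gz$ on $[0,1]$, starting from $z_0=\frac12$.

**Example 1 (noise floor).** Use sign noise and $g=\frac12$.

**Example 2 (small steps).** Use sign noise and $g=cB/K$, with $c$ small.

**Example 3 (rare spikes).** Use spike noise and $g=1/(m\ell^2)$. This is a quantitative form of the construction in [12].

**Example 4 (push and freeze).** Let $R=\min\{1,m^{2/3}/B\}$ and $g=RB/(m\ell)$. Use no noise before time $K/2$. Then repeat three phases: $\lceil Cm\ell\rceil$ noiseless steps, $\lfloor1/(4g)\rfloor$ steps of spike noise, and $\lceil m\rceil$ steps of sign noise. The first phase empties the average, the second pushes the iterate uphill, and the third holds it there.

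**Example 5 (resonance).** On $[0,1]^3$, let
$$f(x)=\frac\Lambda2w(x)^2+\epsilon\,(x^{(2)}+x^{(3)}),\qquad w(x)=x^{(1)}-\tfrac12-x^{(2)}+x^{(3)},$$
where
$$P=\big\lceil\ell\max\{m,\sqrt{KB}\}\big\rceil,\qquad\Lambda=\frac{c_0KB}{P^2},\qquad\epsilon=\frac{\varrho\Lambda P}K,\qquad\varrho=\frac1{2000},$$
and $c_0$ is small. Only the first coordinate is noisy. Its noise is $\pm\sigma_k$ with equal probabilities, where the deterministic amplitudes make the stepsize oscillate with period $P$. Momentum makes $w(y_k)$ an oscillator, and the changing stepsize pumps it. The oscillation repeatedly lifts $x^{(2)}$ or $x^{(3)}$ off its optimal face.

Parametric instability caused by varying stepsizes is known in numerical integration [14]. Attia and Koren [1] obtain a related instability of Nesterov's method from varying Hessians.

| Example | Range | Error, up to $c/\ell^2$, is at least | Symmetric |
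|---|---|---|---|
| 1 | all $(a,b)$ | $K^{-b}$ | yes |
| 2 | all $(a,b)$ | $K^{b-1}$ | yes |
| 3 | $a\le b$ | $K^{-a}$ | no |
| 4 | $0<a<\min\{1,2b\}$ | $K^{-\max\{a-b,\ b-a/3\}}$ | no |
| 5 | $a<\min\{1,2b\}$, $b>1/3$ | $K^{-\max\{a-b,\ (1-b)/2\}}$ | yes |

## 6 Conclusion

We have determined the worst-case convergence exponent of A2Grad on a cube for all power-law memories and stepsizes. Momentum gives a convergence argument that needs no monotone scaling, but it also admits a resonance that rules out the optimal rate for every $a<1$. Our results leave open the logarithmic factors, the exact rates for $d\le3$, general convex domains, and the variant of [5] that estimates $\delta_k$ by a running mean.

## Appendix

### Proof of Theorems

Put $g_k=\nabla f(y_k)$, $\eta_k=1/H_k$ and $\lambda_k=(k+1)(k+2)/2$. Since $\lambda_k\alpha_k=k+1$ and $\lambda_k(1-\alpha_k)=\lambda_{k-1}$,
$$\bar x_{K+1}=\lambda_K^{-1}\sum_{k=0}^K(k+1)x_{k+1}. \tag{6}$$
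Smoothness at $y_k$, convexity, and the identity $\bar x_{k+1}-y_k=\alpha_k(x_{k+1}-x_k)$ give
$$f(\bar x_{k+1})\le(1-\alpha_k)f(\bar x_k)+\alpha_kf(x^*)+\alpha_k\langle g_k,x_{k+1}-x^*\rangle+\tfrac{L\alpha_k^2}2\|x_{k+1}-x_k\|^2.$$
Multiplying by $\lambda_k$, summing, and using $L\alpha_k\le\gamma_k$, we obtain
$$\lambda_K[f(\bar x_{K+1})-f(x^*)]\le\sum_{k=0}^K(k+1)\Big[\langle g_k,x_{k+1}-x^*\rangle+\tfrac{\gamma_k}2\|x_{k+1}-x_k\|^2\Big]. \tag{7}$$

The right side splits over coordinates. Until the end of the proof of Theorem 1 we fix one coordinate. We write $z_k$ for that coordinate of $x_k$, and regard $g_k,\delta_k,v_k,H_k,\eta_k$ as scalars. Note that $v_k\le1$.

For $u\in[0,1]$, the projection step satisfies
$$G_k(z_{k+1}-u)\le\tfrac{H_k}2\big[(z_k-u)^2-(z_{k+1}-u)^2-(z_{k+1}-z_k)^2\big].$$
By Young's inequality, with the convention $0/0=0$,
$$g_k(z_{k+1}-u)+\tfrac{\gamma_k}2(z_{k+1}-z_k)^2\le\tfrac{H_k}2\big[(z_k-u)^2-(z_{k+1}-u)^2\big]-\delta_k(z_k-u)+\frac{\delta_k^2}{2\beta_k\sqrt{v_k}}. \tag{8}$$
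Factoring $\theta_k\delta_k^2=v_k-(1-\theta_k)v_{k-1}$ as a difference of squares gives
$$\theta_k\delta_k^2/\sqrt{v_k}\le2\big(\sqrt{v_k}-(1-\theta_k)\sqrt{v_{k-1}}\big). \tag{9}$$
Summing (9) yields, for $n\ge1$,
$$\sum_{k=n}^{2n}\delta_k^2/\sqrt{v_k}\le Cn^a(1+n^{1-a})\le Cn. \tag{10}$$

The following lemma bounds how far the noise can carry a coordinate against a slope $s$. For large $n$, set $m=n^a$, $B=n^b$, $\ell=\log n$, and
$$D(s)=\begin{cases}\ell\sqrt{m/s}\,/B&\text{for general noise},\\ \ell(\sqrt m+1/s)/B&\text{for symmetric noise}.\end{cases}$$
On $[n/2,2n]$ we have $\eta_k\ge c/B$.

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Let $s\in(0,1]$, and for general noise assume that $s\ge C_0/m$ or $s=1$. For every integer interval $J\subset[n/2,2n]$, with probability at least $1-n^{-6}$,*
$$\sum_{k\in J}\eta_k(-\delta_k-s)\le CD(s).$$
*The same holds with $\delta_k$ replaced by $-\delta_k$.*

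*Proof.* Let $\tilde v_k=v_k+n^{-4}$. Then $H_k^2\ge cB^2\tilde v_k$, and
$$\frac{\theta_k\delta_k^2}{\tilde v_k}\le1-\frac{(1-\theta_k)\tilde v_{k-1}}{\tilde v_k}\le\log\frac{\tilde v_k}{\tilde v_{k-1}}+\frac Cm.$$
Hence, on every sample path,
$$\sum_J\eta_k^2\delta_k^2\le C(|J|+m\ell)/B^2. \tag{11}$$

*Symmetric noise.* The variables $X_k=-\eta_k\delta_k$ are conditionally symmetric. Since $\cosh t\le e^{t^2/2}$, the process $\exp(\mu\sum X_k-\frac{\mu^2}2\sum X_k^2)$ is a supermartingale for each $\mu>0$, as in [4]. With the stated probability,
$$\sum_JX_k\le C\mu(|J|+m\ell)/B^2+6\ell/\mu.$$
Take $\mu=cB\min\{s,m^{-1/2}\}$ with $c$ small. The term containing $|J|$ is then at most $s\sum_J\eta_k$, and the others are at most $CD(s)$.

*General noise.* For $s=1$ every summand is nonpositive, so let $s\ge C_0/m$. We truncate the stepsize by setting
$$\nu=s/m,\qquad\hat\eta_k=\big(\gamma_k+\beta_k\sqrt{\max\{v_k,\nu\}}\big)^{-1},\qquad S=\sum_J\hat\eta_{k-1}.$$
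Then $c/B\le\hat\eta_k\le\bar\eta:=C/(B\sqrt\nu)$, so $|J|\le CBS$. Also $\hat\eta_k\le(1+C/m)\hat\eta_{k-1}$, which gives
$$V:=\sum_J|\hat\eta_k-\hat\eta_{k-1}|\le\bar\eta+CS/m.$$

The variables $X_k=-\hat\eta_{k-1}\delta_k$ are martingale differences bounded by $\bar\eta$. Since $e^{t-t^2}\le1+t$ for $|t|\le\frac12$, the process $\exp(\mu\sum X_k-\mu^2\sum X_k^2)$ is a supermartingale for $\mu=1/(2\bar\eta)$. Moreover,
$$X_k^2\le2\eta_k^2\delta_k^2+2\bar\eta|\hat\eta_k-\hat\eta_{k-1}|.$$
Using (11) and $m\nu\le1$, we get with the stated probability
$$\sum_JX_k\le12\ell\bar\eta+\mu\sum_JX_k^2\le C\ell\bar\eta+C\sqrt\nu\,S+V.$$
Consequently,
$$\sum_J\hat\eta_k(-\delta_k-s)\le\sum_JX_k-sS+2V\le C\ell\bar\eta-(s-C\sqrt\nu-C/m)S. \tag{12}$$

It remains to undo the truncation, which matters only on $J_0=\{k\in J:v_k<\nu\}$. Put $t_k=\sqrt{\min\{v_k,\nu\}}$. For $k\in J_0$, (9) gives
$$\theta_k\delta_k^2/\sqrt{v_k}\le2(t_k-t_{k-1})+2\theta_k\sqrt\nu,$$
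while $t_k\ge t_{k-1}$ on $J\setminus J_0$. Thus $\sum_{J_0}\delta_k^2/\sqrt{v_k}\le C\sqrt\nu\,(m+|J_0|)$.

Since $\gamma_k\le C/m\le C\sqrt\nu$, we have $\hat\eta_k\ge c/(B\sqrt\nu)$ on $J_0$. Therefore $|J_0|\le CB\sqrt\nu\,S$. Using $-\delta_k-s\le\delta_k^2/(4s)$, we conclude that
$$\sum_J(\eta_k-\hat\eta_k)(-\delta_k-s)\le\frac{C\sqrt\nu}{Bs}(m+|J_0|)\le C\bar\eta+CS/m.$$
Add this to (12). Because $\sqrt\nu\le s/\sqrt{C_0}$ and $1/m\le s/C_0$, the coefficient of $S$ is negative for large $C_0$. Finally, $\ell\bar\eta\le CD(s)$. The argument is unchanged when $\delta_k$ changes sign. ∎

**Proof of Theorem 1.**

*Bound (3).* Write $(k+1)H_k=2L+\omega_k$, with $\omega_{-1}=0$. Then $\omega_k\ge(1-\theta_k)\omega_{k-1}$, so
$$\sum_{k=0}^K(\omega_k-\omega_{k-1})_+\le\omega_K+\sum_{k=1}^K\theta_k\omega_{k-1}\le CK^{2+b-a}.$$
Apply (8) with $u$ the coordinate of $x^*$, multiply by $k+1$, and sum by parts. The terms $\delta_k(z_k-u)$ have mean zero. By (10), the last terms of (8) contribute at most $CK^{2-b}$. The expected contribution of this coordinate to (7) is thus at most
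$$L(z_0-u)^2+CK^{2+b-a}+CK^{2-b}.$$
This proves (3).

If $a>(1+b)/2$, then (3) implies (4) and (5). We may therefore assume $m\le\sqrt{nB}$. We bound the contribution to (7) of a block $I=[n,n']$ with $n'\le2n$ and $n$ large.

*Localization.* Let $A$ be the event that Lemma 1 holds for both signs, all intervals $J$, and all admissible $s=2^{-j}\in[1/n,1]$. Then $\mathbb P(A^c)\le n^{-3}$. With $C_1$ large, set
$$\epsilon_0=\begin{cases}C_1(\sqrt{B/n}+1/m)&\text{for general noise},\\ C_1\sqrt{B/n}&\text{for symmetric noise}.\end{cases}$$
Let $u_k=0$ if $g_k\ge0$, and $u_k=1$ otherwise. We claim that on $A$, for $k\in I$,
$$|g_k|\ge\epsilon_0\quad\Longrightarrow\quad|z_k-u_k|,\ |z_{k+1}-u_k|\le CD(\min\{|g_k|,1\}). \tag{13}$$

By reflection, assume $g_k>0$. Let $s$ be the largest number $2^{-j}\le1$ with $s\le g_k/4$. It is admissible because $s\ge\min\{g_k/8,1\}$. Since $\|y_{j+1}-y_j\|_\infty\le2\alpha_j$, we have $|g_{j+1}-g_j|\le C/n$ on $[n/2,2n]$. Hence $g_j\ge2s$ on $[k-T,k]$, where $T=\lfloor csn\rfloor\le n/2$.

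For such $j$, if $z_{j+1}>0$ then
$$z_{j+1}\le z_j+\eta_j(-\delta_j-s)-s\eta_j.$$
Fix $t\in\{k,k+1\}$. If $z$ vanishes somewhere in $[k-T,t]$, summing from its last zero gives $z_t\le CD(s)$. Otherwise, summing from $k-T$ gives $z_t\le1+CD(s)-csT/B$. Here $csT/B\ge1$, by the choice of $C_1$ when $s<1$, and because $n/B\to\infty$ when $s=1$. This proves (13).

*Splitting by the size of the gradient.* Let $s_*=m^{-1/3}$ for general noise and $s_*=m^{-1/2}$ for symmetric noise. Put
$$\epsilon_1=\max\{\epsilon_0,s_*\},\qquad\chi_k^\pm=\min\{1,(\pm g_k/\epsilon_1-1)_+\}.$$
For every $u\in[0,1]$,
$$g_k(z_{k+1}-u)\le\chi_k^+g_kz_{k+1}+\chi_k^-g_k(z_{k+1}-1)+(1-\chi_k^+-\chi_k^-)|g_k||z_{k+1}-u_k|. \tag{14}$$
The last term vanishes unless $|g_k|<2\epsilon_1$. It is at most $2\epsilon_0$ when $|g_k|<2\epsilon_0$. In the remaining range $2\epsilon_0\le|g_k|<2s_*$, it is at most $2$. On $A$ it is there at most $Cs_*D(s_*)$, by (13) and because $sD(s)$ increases.

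For the first term, multiply (8) with $u=0$ by $(k+1)\chi_k^+$. This factor is known before $\xi_k$ is drawn, so the term linear in $\delta_k$ still has mean zero. Set $W_k=(k+1)\chi_k^+H_k$ on $I$, and $W_{n-1}=0$.

On $I$ we have $H_k\le CB$ and $(H_{k-1}-H_k)_+\le CB/m$. So $H$ has total variation at most $CBn/m$. The total variation of $\chi^+$ is at most $C/\epsilon_0\le C\sqrt{n/B}\le Cn/m$. It follows that
$$\sum_I(W_k-W_{k-1})_+\le Cn^2B/m.$$
An increment is positive only if $\chi_k^+>0$, and then $z_k\le CD(s_*)$ on $A$. Summation by parts and (10) give
$$\mathbb E\sum_I(k+1)\chi_k^+g_kz_{k+1}\le Cn^2\Big[\frac Bm\big(D(s_*)^2+n^{-3}\big)+\frac1B\Big].$$
The second term of (14) is handled in the same way with $u=1$.

The terms of (7) containing $\gamma_k$ contribute at most $Cn$ on $I$. Altogether, the expected contribution of $I$ is at most
$$Cn^2\Big[\epsilon_0+\frac1B+s_*D(s_*)+\frac BmD(s_*)^2\Big].$$
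The last three terms in the bracket total at most $C\ell^2m^{1/3}/B$ for general noise and $C\ell^2/B$ for symmetric noise. Finitely many initial iterations contribute $O(1)$ by (8). Summing over dyadic blocks and coordinates, and dividing by $\lambda_K$, proves (4) and (5). ∎

For the lower bounds we return to $m=K^a$, $B=K^b$ and $\ell=\log K$. We first justify the use of time-dependent noise.

**Lemma 2.** *Let $f$ be convex and $L$-smooth on $[0,1]^3$, with minimum $0$ and $f\le C$. Consider a run in which only the first coordinate is noisy. Suppose its errors are independent, have mean zero, and each take at most two values in $[-1,1]$. For $d\ge4$, there is an instance of (1) whose expected error is at least that of this run minus $CK^{-3}$. If the errors are symmetric, the instance can be chosen symmetric.*

*Proof.* We use a fourth coordinate as a clock. Add $Lx^{(4)}$ to the objective and start from $x_0^{(4)}=1$. Without noise in this coordinate,
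$$y_0^{(4)}=1,\qquad y_1^{(4)}=\tfrac12,\qquad y_k^{(4)}=\frac1{(k+1)(k+2)}\quad(k\ge2).$$
These values are distinct. Choose smooth functions $\phi_0,\dots,\phi_K$ with disjoint supports and values in $[0,1]$, such that $\phi_k=1$ near $y_k^{(4)}$.

Represent the $k$-th error law by a 1-periodic step function of a uniform variable. Convolution with a narrow kernel gives a continuous mean-zero function $\psi_k$ with $|\psi_k|\le1$. We may assume it differs from the step function on a set of measure at most $K^{-4}$ per period. Let $\Psi_k$ be its mean-zero primitive. For $\xi$ uniform on $[0,1]$, define
$$F(x,\xi)=f(x)+Lx^{(4)}+\frac1Q\sum_{k=0}^K\phi_k(x^{(4)})\,\Psi_k(Qx^{(1)}+\xi).$$
The sum has mean zero. For large $Q$, every noise coordinate is bounded by $1$ throughout $\mathcal X$.

By induction, the noise in the fourth coordinate vanishes at every query, and that in the first is $\psi_k(Qy_k^{(1)}+\xi_k)$. Given the past, this argument is uniform modulo $1$. The two runs can therefore be coupled to agree with probability at least $1-2K^{-3}$. In the symmetric case, multiply the sum by an independent random sign. Further coordinates are left unused. ∎

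**Proof of Theorem 2.** The upper bounds follow by taking the better of (3) and (4), or of (3) and (5). For the lower bounds, distributivity of minimum and maximum gives
$$r(a,b)=\min\Big\{a,\ b,\ \max\{a-b,\tfrac{1-b}2\},\ \max\{a-b,b-\tfrac a3\}\Big\}.$$
Outside their stated ranges, the bounds in rows 3–5 of the table follow from rows 1 and 2. By Lemma 2, it suffices to verify the five rows. In each case we pass from the iterates to the output by (6).

*Example 1.* With conditional probability $\frac12$ we have $G_k=-\frac12$, and then $z_{k+1}\ge\min\{1,\eta_k/2\}$. So $\mathbb Ez_{k+1}\ge c/B$ for $K/2\le k\le K$.

*Example 2.* The stepsizes are deterministic, and $v_k\ge\theta_0$ gives $\sum_{k\le K}\eta_k\le CK/B$. The run with slope $0$ and the same signs has mean $\frac12$ by symmetry. Projection is nonexpansive, so the two runs differ by at most $g\sum\eta_k\le\frac14$. The error is at least $g/4$.

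*Example 3.* Consider steps $k\in[K/2,K]$. Call a step *calm* if the last $T=\lceil Cm\ell\rceil$ samples, including the current one, contain no spike. At a calm step, $G_k=-g$ and
$$v_k\le4g^2+e^{-cT/m}\le5g^2.$$
Since $\gamma_k\le Bg$, such a step moves $z$ up by at least $c_1/B$ before projection. Only spikes move $z$ down. Each does so by at most $C\sqrt m/B$, because then $v_k\ge\theta_k$.

Take $t\in[3K/4,K]$ and the preceding $N=\lceil2B/c_1\rceil$ steps. The expected number of these steps that are not calm is at most $2gTN=o(N)$. The expected total downward movement is at most $Cg\sqrt m=o(1)$. With probability $1-o(1)$, the upward moves before projection therefore total at least $1$, and the downward moves total at most $\frac12$. Whether or not the iterate reaches $1$ in this window, $z_t\ge\frac12$. The error is at least $cg$.

*Example 4.* In the stated range $Bg\to\infty$ and $1/g\le m$, so a cycle has length $O(m\ell)=o(K)$. After its first phase, $v\le g^2/m$.

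The second phase has no spike with probability at least $\frac12$. On this event, its $j$-th step has $G=-g$ and $v\le Cjg^2/m$. Since $\gamma_k\le Bg/\sqrt m$, that step moves $z$ up by at least $c\sqrt{m/j}/B$ before projection. These moves total at least
$$c\sqrt{m/g}\,/B\ge c\sqrt\ell\,m^{2/3}/B\ge R.$$
So the phase ends with $z\ge R$.

Condition on the past at the start of the third phase. Its stepsizes are then deterministic, and its $j$-th step has $v\ge cj/m$. Over this phase,
$$g\sum\eta_k\le Cgm/B=o(R),\qquad\sum\eta_k^2\le Cm\ell/B^2=o(R^2).$$
By Kolmogorov's inequality, with probability $1-o(1)$ we have $|\sum_J\eta_kG_k|\le R/2$ for all subintervals $J$ of the phase. Summing from the last time at which $z\ge R$ shows that $z\ge R/2$ throughout it.

These phases occupy a fraction at least $c/\ell$ of $[K/2,K]$. The error is at least
$$cgR/\ell=c\min\{B/m,\ m^{1/3}/B\}/\ell^2.$$

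*Example 5.* In the stated range, $P\ell=o(K)$ and $\ell\sqrt P/B=o(1)$. Also $3\Lambda\le L$ for large $K$, so $f$ is $L$-smooth. Its minimum is $0$, and the starting point is arbitrary.

**Step 1: an unstable oscillator.** Consider $p''+\kappa(t)p=0$ with $\kappa$ of period $1$. In Meissner's classical example, $\kappa=(3\pi/4)^2$ on $[0,\frac23)$ and $\kappa=(3\pi/2)^2$ on $[\frac23,1)$. Each part is a quarter oscillation, so the period map on $(p,p')$ is $\operatorname{diag}(-\frac12,-2)$.

Mollify this function to obtain a smooth periodic $\kappa$ with values in $[1,23]$. Do so finely enough that its period map $M$ is within $\frac1{10}$ of $\operatorname{diag}(-\frac12,-2)$ in every entry. Since $\det M=1$ and $\operatorname{tr}M<-2$, the matrix $M$ has one expanding and one contracting real eigenvalue.

**Step 2: the noise amplitudes.** From now on $H_k,v_k,\eta_k,\delta_k$ refer to the first coordinate. Let $k_1=\lfloor K/2\rfloor$. For $k_1\le k\le K$ we have $K\alpha_k\in[1,4]$, and we prescribe
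$$H_k=\frac{c_0KB\alpha_k}{\kappa(k/P)},\qquad\text{that is,}\qquad v_k=\Big(\frac{H_k-\gamma_k}{\beta_k}\Big)^2.$$
For small $c_0$ and large $K$, we have $H_k>\gamma_k$, $v_k\in[c,\frac12]$, and $|v_k-v_{k-1}|\le C/P=o(\theta_k)$. These values are produced by
$$\sigma_k^2=v_{k-1}+\frac{v_k-v_{k-1}}{\theta_k}\in[c/2,1]\qquad(k>k_1).$$
For $k\le k_1$, take the constant $\sigma_k^2=v_{k_1}/(1-\prod_{j\le k_1}(1-\theta_j))$. It is at most $1$ because the product tends to zero.

**Step 3: rescaled dynamics.** Define
$$p_k=\frac{(k+1)w(\bar x_k)}{2P},\qquad\tilde p_k=\frac{w(y_k)}{P\alpha_k},\qquad\zeta_k=x_k^{(1)}-\tfrac12,\qquad U_k=x_k^{(2)}+x_k^{(3)}.$$
For $k_1\le k\le K$, Algorithm 1 gives exactly
$$\begin{gathered}\tilde p_k=\frac k{k+1}p_k+\frac{w(x_k)}P,\qquad p_{k+1}=\frac k{k+1}p_k+\frac{w(x_{k+1})}P,\\ \zeta_{k+1}=\Pi_{[-1/2,1/2]}\Big(\zeta_k-\frac{\kappa(k/P)}P\tilde p_k-\eta_k\delta_k\Big).\end{gathered} \tag{15}$$
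Here $|w(x_k)-\zeta_k|\le U_k$. Since $|w|\le\frac32$, both $|p_{k+1}-p_k|$ and $|\tilde p_k-p_k|$ are at most $3/P$.

The partial derivatives in coordinates 2 and 3 are $\epsilon(1\mp K\alpha_k\tilde p_k/\varrho)$. These coordinates have stepsize $1/\gamma_k$, and $\epsilon/\gamma_k\to\infty$. Therefore
$$|\tilde p_k|\ge2\varrho\ \Rightarrow\ U_{k+1}\ge1,\qquad|\tilde p_k|\le\varrho/8\ \Rightarrow\ U_{k+1}=0. \tag{16}$$

When the projection in (15) is inactive, $Z_k=(p_k,\zeta_k)^T$ satisfies
$$Z_{k+1}=A_kZ_k+\Delta_k-\eta_k\delta_k\mathbf e,\qquad\mathbf e=(1/P,1)^T, \tag{17}$$
where $\|\Delta_k\|\le C(U_k+U_{k+1})/P$ and
$$A_k=I+\frac1P\begin{pmatrix}0&1\\-\kappa(k/P)&0\end{pmatrix}+O(P^{-2}+K^{-1})$$
is deterministic. Products of at most $P$ consecutive $A_k$ are bounded. By convergence of Euler's scheme, the product over any period $[jP,(j+1)P)$ is $M+o(1)$, uniformly in $j$.

Let $\Omega$ be the event that, for all intervals $[t',t)\subset[k_1,K]$ of length at most $P$, both
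$$\sum_{k=t'}^{t-1}\eta_k\delta_k\qquad\text{and}\qquad\sum_{k=t'}^{t-1}\eta_k\delta_kA_{t-1}\cdots A_{k+1}\mathbf e$$
have norm at most $\ell\sqrt P/B=o(1)$. These are sums of independent signs with deterministic coefficients of size $O(1/B)$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le CK^2e^{-c\ell^2}=o(1)$.

**Step 4: quiet blocks have linear dynamics.** Let $N=\lceil3\ell\rceil$, and consider a block $[j_0P,(j_0+3N)P]\subset(k_1,K]$. Call it *quiet* if $\sum U_k<\tau P$ over the block. The constant $\tau\le\varrho/4$ is fixed below. Suppose the block is quiet and $\Omega$ holds.

First, $|p_k|\le4\varrho$ throughout the block. Otherwise $|\tilde p_j|\ge2\varrho$ for all $|j-k|\le\varrho P/3$, and (16) gives $\sum U_j\ge\varrho P/4$. In particular, $|\tilde p_k|\le5\varrho$ on the block.

Second, $|\zeta_k|\le\frac14$ up to time $(j_0+3N-1)P$. Suppose, say, that $\zeta_k>\frac14$. For $k<t\le k+P$, sum (15) from the last time at which $\zeta\ge\frac14$. The upper projection is inactive after that time, so
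$$\zeta_t\ge\tfrac14-115\varrho-o(1)\ge\tfrac18.$$
Then $p_{k+P}-p_k\ge\frac18-\tau-o(1)>8\varrho$, a contradiction. Thus (17) holds except possibly in the last period of the block.

Third, put $Y_j=Z_{(j_0+j)P}$ for $0\le j\le3N-1$. Then
$$\|Y_j\|\le1,\qquad\|Y_{j+1}-MY_j\|\le C\tau+o(1).$$
In an eigenbasis of $M$, solve for the contracting component forward from $j=0$. Solve for the expanding component backward from $j=3N-1$. Both geometric series converge, and the endpoint terms are $o(1)$ for $N-1\le j\le2N$. Hence $\|Y_j\|\le C\tau+o(1)$ for these $j$.

By (17), the same bound holds for $Z_k$ at the intermediate times. Fix $\tau$ so small that it implies $|\tilde p_k|\le\varrho/8$. By (16),
$$\Delta_k=0\qquad\text{for }(j_0+N-1)P<k<(j_0+2N)P.$$

**Step 5: quiet blocks are not too likely.** Let $t=(j_0+N)P-1$. On every sample path, run (17) with $\Delta_k=0$ from the true value $Z_t$ to time $(j_0+2N)P$. Call the result $\tilde Y$. If the block is quiet and $\Omega$ holds, then $\tilde Y=Y_{2N}$, so $\|\tilde Y\|\le1$.

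Now flip the sign of $\delta_t$ and keep all other signs. This leaves $Z_t$ unchanged and changes $\tilde Y$ by
$$\pm2\eta_t\sigma_tM_N\cdots M_1\mathbf e,\qquad M_j=M+o(1).$$
Each $M_j$ is entrywise within $\frac15$ of $\operatorname{diag}(-\frac12,-2)$. It therefore preserves the cone $|\zeta|\ge|p|$, and multiplies $|\zeta|$ by at least $\frac32$ on that cone. The cone contains $\mathbf e$, so the change has norm at least $c(3/2)^N/B>2$.

At most one of the two signs can thus give $\|\tilde Y\|\le1$. The block is quiet with probability at most $\frac12+o(1)$.

There are at least $cK/(P\ell)$ disjoint blocks, and hence $\mathbb E\sum_{k_1<k\le K}U_k\ge cK/\ell$. By (6),
$$\mathbb Ef(\bar x_{K+1})\ge\frac{c\epsilon}\ell\ge\frac c{\ell^2}\min\Big\{\frac Bm,\sqrt{\frac BK}\Big\}.$$
This verifies the last row. ∎

### Proof of Corollaries

**Proof of Corollary 1.** For the weights (2),
$$\theta_k^{-1}=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)^q.$$
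This quantity increases with $k$, is of order $k+1$, and satisfies $\theta_{k+1}^{-1}\le1+\theta_k^{-1}$. So the schedule has type $(1,\frac12)$, and (3) gives the first claim.

Next,
$$r(a,\tfrac12)=\max\big\{a-\tfrac12,\ \min\{a,\tfrac14,\tfrac12-\tfrac a3\}\big\}.$$
This equals $\min\{a,\frac14\}$ for $a\le\frac34$, and $a-\frac12$ for $a\ge\frac34$. Theorem 2 gives the second claim. ∎

**Proof of Corollary 2.** The supremum over $b$ of $\min\{a-b,b\}$ is $a/2$, attained at $b=a/2$ when $a>0$. The maximum of $\min\{\frac{1-b}2,b-\frac a3\}$ is $\frac13-\frac a9$, attained at $b=\frac13+\frac{2a}9$. Thus
$$\max_br(a,b)=\max\big\{\tfrac a2,\ \min\{a,\tfrac13-\tfrac a9\}\big\},$$
whose breakpoints are $\frac3{10}$ and $\frac6{11}$.

For symmetric noise, write
$$r^{\rm sym}(a,b)=\max\big\{\min\{b,a-b\},\ \min\{b,\tfrac{1-b}2\}\big\}.$$
The two terms have suprema $a/2$ and $1/3$. ∎

**Proof of Corollary 3.** The schedule has type $(0,\frac12)$, and $r^{\rm sym}(0,\frac12)=\frac14$. Apply Theorem 2. ∎
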